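\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\K}{\mathcal K}
\newcommand{\DL}{\mathit{DL}}
\newcommand{\HB}{\mathit{HB}_P}
\newcommand{\Pos}{\mathit{Pos}}
\newcommand{\Neg}{\mathit{Neg}}
\newcommand{\Body}{\mathit{Body}}
\newcommand{\Not}{\mathit{not}\,}
\newcommand{\Th}{\mathit{Th}}
\newcommand{\lfp}{\mathit{lfp}}
\newcommand{\lto}{\leftarrow}

\title{A Short Proof That Description Logic Programs\\ Embed into Default Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Description logic programs (dl-programs) are logic programs whose rules may query an ontology. Wang, You, Yuan, Shen and Eiter showed that ground dl-programs have faithful and modular embeddings into default logic under the strong, weak and weakly well-supported answer set semantics. The embeddings are polynomial, provided in the strong case that the nonmonotonic dl-atoms are known. In this paper we give a short proof of this theorem. One translation and one argument cover all three semantics, whether or not the ontology is consistent. The proof needs no elimination of the constraint operator, no simulation of equality, and no induction on the stages of an extension. The same method also verifies the original translations, after small repairs to their definitions and under their original consistency assumptions.
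\end{abstract}

\section{Introduction}

A dl-program (Eiter, Ianni, Lukasiewicz, Schindlauer, \& Tompits, 2008) couples an ontology $O$ with a logic program $P$. The rules of $P$ consult $O$ through \emph{dl-atoms}, which first add assertions to $O$ and then pose a query. One way of adding assertions, the \emph{constraint operator} $\ominus$, reacts to the absence of an atom and can make a dl-atom nonmonotonic. This operator has been the main obstacle to expressing dl-programs in general nonmonotonic logics.

Wang, You, Yuan, Shen, and Eiter (2011) overcame the obstacle for default logic (Reiter, 1980). Their main theorem says that every ground dl-program can be translated, rule by rule, into a default theory whose extensions correspond one-to-one to the strong answer sets, and likewise for the weak answer sets. They obtain the same for the weakly well-supported answer sets of Shen (2011). The translations take polynomial time, except that the one for strong answer sets must be told which dl-atoms are nonmonotonic.

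Their proof first rewrites the program so that all dl-atoms are monotonic. It then translates such programs for consistent ontologies, simulating equality by a congruence, and afterwards adapts the translation to inconsistent ontologies. Weak answer sets need a further rewriting, and well-supported answer sets need a separate development. Thirteen lemmas are used in all.

In this paper we show that the rewriting of dl-atoms and the case distinctions can be dropped. We read the ground atoms of the program as propositional letters. A structure is then a pair of two independent parts, a set of atoms and an interpretation of the ontology. It follows at once that classical entailment evaluates \emph{any} dl-atom, monotonic or not, over an interval of sets of atoms. The three semantics differ only in the set $G$ of dl-atoms that may be assumed instead of derived, so we keep $G$ as a parameter.

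The contributions are the following.
\begin{itemize}
\item We prove the embedding theorem, with the same complexity bounds and for arbitrary ontologies, from two short lemmas and one computation of Reiter's operator (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
\item We show that the computation also proves the correctness of the particular translations of Wang et al., with small repairs to their definitions. As in their paper, the translations that assert the ontology outright require it to be consistent.
\item As a by-product, we obtain a faithful and modular embedding of arbitrary ground dl-programs under the strongly well-supported semantics. It may be exponential when nonmonotonic dl-atoms occur under negation.
\end{itemize}
The building blocks of our translation all occur in the work of Wang et al. What is new is their combination and the proof.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:main} contains the whole proof of the embedding theorem. Section~\ref{sec:original}, which that proof does not use, treats the original translations. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and conclude.

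\section{Preliminaries}\label{sec:prelim}

\subsection{Description logics}

Like Wang et al.\ (2011), we identify axioms, assertions and queries of a description logic with the corresponding function-free first-order sentences with equality $\approx$, and we measure sizes on these sentences. An \emph{ontology} $O$ is a finite set of axioms, also read as a conjunction. No other property of description logics is used.

\subsection{Description logic programs}

Fix a finite nonempty set $\mathcal C$ of individuals, and a set of \emph{program predicates} disjoint from the ontology signature. An \emph{atom} is an expression $p(\vec c)$ with $p$ a program predicate and $\vec c$ a tuple over $\mathcal C$. A \emph{dl-atom} has the form $\DL[\lambda;Q](\vec t)$. Here $Q(\vec t)$ is a ground query and $\lambda$ is a list of items $S\oplus p$, $S\odot p$ or $S\ominus p$. In an item, $S$ is a concept, a possibly negated role, $\approx$ or $\not\approx$, and the \emph{input predicate} $p$ is a program predicate of the same arity.

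A (ground) \emph{dl-program} is a pair $\K=(O,P)$, where $P$ is a finite set of rules
\begin{equation}\label{eq:rule}
h\lto \Pos,\ \Not\Neg
\end{equation}
with $h$ an atom and $\Pos$, $\Neg$ finite sets of atoms and dl-atoms. Members of $\Pos$ \emph{occur positively}. The \emph{Herbrand base} $\HB$ consists of the atoms occurring in $P$ and all atoms of its input predicates. Since input predicates are at most binary, $\HB$ has polynomial size.

For $F\subseteq\HB$, let $\lambda(F)$ consist of the assertions
\[
\begin{array}{rl}
S(\vec c) & \text{for } S\oplus p \text{ in }\lambda \text{ and } p(\vec c)\in F,\\
\neg S(\vec c) & \text{for } S\odot p \text{ in }\lambda \text{ and } p(\vec c)\in F,\\
\neg S(\vec c) & \text{for } S\ominus p \text{ in }\lambda \text{ and } p(\vec c)\notin F.
\end{array}
\]
We write $F\models_O\DL[\lambda;Q](\vec t)$ if $O\cup\lambda(F)\models Q(\vec t)$. For an atom $a$, $F\models_O a$ means $a\in F$. Further, $F\models_O\Not B$ means $F\not\models_O B$. A \emph{model} of a set of rules is a set $F$ that contains the head of each rule whose body it satisfies.

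An atom or dl-atom $B$ is \emph{monotonic} if $F\models_O B$ and $F\subseteq F'\subseteq\HB$ imply $F'\models_O B$. Atoms and $\ominus$-free dl-atoms are monotonic. The set of dl-atoms of $P$ is denoted by $\DL_P$, and the subset of nonmonotonic ones by $\DL_P^?$.

\subsection{Answer sets}

For $G\subseteq\DL_P$ and $I\subseteq\HB$, the \emph{reduct} $P_G^I$ consists of the rules $h\lto\Pos\setminus G$ obtained from those rules~(\ref{eq:rule}) of $P$ for which
\begin{equation}\label{eq:active}
I\models_O B\ \text{ for all } B\in\Pos\cap G,\qquad I\not\models_O B\ \text{ for all } B\in\Neg.
\end{equation}
The \emph{strong} reduct is the case $G=\DL_P^?$, and the \emph{weak} reduct is the case $G=\DL_P$. The set $I$ is a \emph{strong} (\emph{weak}) \emph{answer set} of $\K$ if it is the least model of the strong (weak) reduct relative to $I$.

For $J,I\subseteq\HB$ and a body literal $l$, write $(J,I)\models_O l$ if $F\models_O l$ for every $F$ with $J\subseteq F\subseteq I$. This holds vacuously if $J\not\subseteq I$, and it is preserved when $J$ grows. Hence the operator
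\[
T_G^I(J)=\{h\mid (h\lto\Body)\in P_G^I \text{ and } (J,I)\models_O l \text{ for all } l\in\Body\}
\]
on subsets of $\HB$ is monotone. So is the operator $T^I$ defined in the same way with $P$ in place of $P_G^I$. A model $I$ of $P$ is a \emph{weakly} (\emph{strongly}) \emph{well-supported answer set} if iterating $T_\emptyset^I$ (respectively $T^I$) from $\emptyset$ converges to $I$ (Shen, 2011).

\section{Translating Dl-programs to Default Theories}\label{sec:main}

A \emph{default theory} is a pair $(D,W)$, where $W$ is a set of sentences and $D$ a set of defaults $\frac{\alpha\,:\,\beta_1,\dots,\beta_n}{\gamma}$ with $n\ge0$. The \emph{premise} $\alpha$, the \emph{justifications} $\beta_i$ and the \emph{conclusion} $\gamma$ are sentences, and an omitted premise is $\top$. A set $E$ of sentences \emph{blocks} the default if $\neg\beta_i\in E$ for some $i$. Let $\Gamma(E)$ be the least deductively closed superset of $W$ that contains the conclusion of each default not blocked by $E$ whenever it contains its premise. Then $E$ is an \emph{extension} if $\Gamma(E)=E$ (Reiter, 1980).

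Write $\Th$ for deductive closure. If $X$ is the set of conclusions of the unblocked defaults whose premises lie in $\Gamma(E)$, then
\begin{equation}\label{eq:gen}
\Gamma(E)=\Th(W\cup X),
\end{equation}
because the right side is contained in $\Gamma(E)$ and has the required closure properties.

Following Wang et al., we call a translation \emph{faithful} if $E\mapsto E\cap\HB$ is a bijection from its extensions onto the answer sets. It is \emph{modular} if, for fixed $O$ and $\mathcal C$, it takes unions of programs to unions of default theories.

\subsection{The translation}

Throughout this section, \emph{each atom of $\HB$ is a propositional letter}, added to the first-order language of the ontology. For an atom $a$, put $\varphi_a=a$. For a dl-atom $B=\DL[\lambda;Q](\vec t)$, put
\[
\varphi_B\;=\;(O\wedge U_\lambda)\supset Q(\vec t).
\]
Here $U_\lambda$ is the conjunction, over all items of $\lambda$ and all tuples $\vec c$ over $\mathcal C$, of
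\[
p(\vec c)\supset S(\vec c)\ \text{ for } S\oplus p,\qquad
p(\vec c)\supset\neg S(\vec c)\ \text{ for } S\odot p,\qquad
\neg p(\vec c)\supset\neg S(\vec c)\ \text{ for } S\ominus p.
\]

\begin{definition}[$\delta_G(\K)$]
Let $\K=(O,P)$ be a dl-program and $G\subseteq\DL_P$. Take a fresh letter $n_B$ for each $B\in G$. The default theory $\delta_G(\K)$ has $W=\emptyset$ and the defaults
\begin{align}
&\frac{:\neg a}{\neg a} &&\text{for each } a\in\HB,\tag{D1}\\[4pt]
&\frac{:\neg\varphi_B}{n_B} &&\text{for each } B\in G,\tag{D2}\\[4pt]
&\frac{\bigwedge_{B\in\Pos\setminus G}\varphi_B\ :\ \{\neg n_B\}_{B\in\Pos\cap G},\ \{\neg\varphi_B\}_{B\in\Neg}}{h} &&\text{for each rule (\ref{eq:rule}) of } P.\tag{D3}
\end{align}
\end{definition}

Intuitively, (D1) supplies the negative information that $\ominus$ reads, and $n_B$ records that $B$ fails. A positive body element outside $G$ has to be derived, whereas one in $G$ only has to hold in the end.

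\begin{example}
We take a program from Example~1 of Wang et al.\ (2011). Let $O=\emptyset$ and $P=\{p(a)\lto B\}$, where $B=\DL[S\oplus p,S'\ominus q;S\sqcap\neg S'](a)$. Only the set $\{p(a)\}$ satisfies $B$, so $B$ is nonmonotonic. The extensions of $\delta_{\{B\}}(\K)$ are
\[
\Th(\{\neg p(a),\neg q(a),n_B\})\quad\text{and}\quad\Th(\{p(a),\neg q(a)\}).
\]
They match the strong answer sets $\emptyset$ and $\{p(a)\}$. The only extension of $\delta_\emptyset(\K)$ is $\Th(\{\neg p(a),\neg q(a)\})$, which matches the only weakly well-supported answer set, $\emptyset$.
\end{example}

\subsection{The embedding theorem}

Call $I\subseteq\HB$ a \emph{$G$-answer set} of $\K$ if $I$ is the least fixpoint $\lfp(T_G^I)$.

\begin{lemma}\label{lem:sem}
Let $\K=(O,P)$ be a dl-program.
\begin{enumerate}[(i)]
\item If $G\subseteq\DL_P$ contains every nonmonotonic dl-atom that occurs positively, then $I$ is a $G$-answer set iff $I$ is the least model of $P_G^I$.
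\item The $\emptyset$-answer sets are the weakly well-supported answer sets.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Every body element $B$ of $P_G^I$ is monotonic, so for $J\subseteq I$ we have $(J,I)\models_O B$ iff $J\models_O B$. Thus $T_G^I$ agrees on subsets of $I$ with the immediate consequence operator of $P_G^I$, whose least fixpoint is the least model. Whether $I$ is the least fixpoint of a monotone operator depends only on its values on subsets of $I$.

(ii) The iteration converges to $\lfp(T_\emptyset^I)$. If this equals $I$, then $T_\emptyset^I(I)\subseteq I$, which says that $I$ is a model of $P$.
\end{proof}

For $I\subseteq\HB$, let $\neg\overline I=\{\neg a\mid a\in\HB\setminus I\}$.

\begin{lemma}\label{lem:key}
Let $B$ be an atom of $\HB$ or a dl-atom of $P$, let $J,I\subseteq\HB$, and let $N$ be any set of the fresh letters. Then
\[
J\cup\neg\overline I\cup N\models\varphi_B\quad\text{iff}\quad (J,I)\models_O B.
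\]
\end{lemma}
\begin{proof}
The letters in $N$ occur nowhere else and can be ignored. A structure is then an arbitrary pair $(F,M)$, where $F\subseteq\HB$ is the set of true letters and $M$ interprets the ontology signature. It satisfies $J\cup\neg\overline I$ iff $J\subseteq F\subseteq I$. So it suffices to show, for fixed $F$, that $(F,M)\models\varphi_B$ for all $M$ iff $F\models_O B$. For an atom this is clear. For a dl-atom, $(F,M)\models U_\lambda$ iff $M\models\lambda(F)$, so both sides say that $O\cup\lambda(F)\models Q(\vec t)$.
\end{proof}

Put $N_I=\{n_B\mid B\in G,\ I\not\models_O B\}$ and $E(J,I)=\Th(J\cup\neg\overline I\cup N_I)$. A consistent set of propositional literals entails no other literals. In particular $E(I,I)\cap\HB=I$, and $E(J,I)=E(I,I)$ only if $J=I$.

\begin{theorem}\label{thm:main}
Let $\K=(O,P)$ be a dl-program and $G\subseteq\DL_P$. The extensions of $\delta_G(\K)$ are exactly the sets $E(I,I)$ with $I$ a $G$-answer set of $\K$.
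\end{theorem}
\begin{proof}
\emph{Step 1: every extension $E$ has the form $E(I,I)$.} By~(\ref{eq:gen}), $E=\Th(X)$, where $X$ is a set of literals. If $E$ were inconsistent, it would block all of (D1). Then $X$ would have no negative literal and would be consistent, a contradiction. So $X$ is consistent, and we may put $I=E\cap\HB=X\cap\HB$. By (D1), the negative literals of $X$ are those of $\neg\overline I$. Lemma~\ref{lem:key} now gives $\varphi_B\in E$ iff $I\models_O B$. By (D2), the fresh letters in $X$ are therefore those of $N_I$. Hence $E=E(I,I)$.

\emph{Step 2: for every $I\subseteq\HB$ we have $\Gamma(E(I,I))=E(L,I)$, where $L=\lfp(T_G^I)$.} The set $E(I,I)$ contains $\varphi_B$ iff $I\models_O B$, by Lemma~\ref{lem:key}, and it contains $n_B$ iff $I\not\models_O B$. So the unblocked defaults (D1) and (D2) have the conclusions $\neg\overline I\cup N_I$, and a default (D3) is unblocked iff its rule satisfies~(\ref{eq:active}). By Lemma~\ref{lem:key} again, for every $J\subseteq\HB$:
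\begin{quote}
$(*)$\quad $T_G^I(J)$ is the set of conclusions of the unblocked defaults (D3) whose premises lie in $E(J,I)$.
\end{quote}
By~(\ref{eq:gen}) and $(*)$, $\Gamma(E(I,I))=E(J,I)$ for some $J$ with $J=T_G^I(J)$. As $L\subseteq J$, this set includes $E(L,I)$. Conversely, $(*)$ and $T_G^I(L)=L$ show that $E(L,I)$ is closed under the unblocked defaults, so it includes $\Gamma(E(I,I))$.

Thus $E(I,I)$ is an extension iff $E(L,I)=E(I,I)$, that is, iff $L=I$.
\end{proof}

The embedding theorem of Wang et al.\ follows by choosing $G$.

\begin{corollary}\label{cor:main}
For ground dl-programs with arbitrary ontologies, $\delta_G$ is a faithful and modular translation into default logic
\begin{enumerate}[(i)]
\item under the strong answer set semantics, for $G=\DL_P^?$;
\item under the weak answer set semantics, for $G=\DL_P$;
\item under the weakly well-supported answer set semantics, for $G=\emptyset$.
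\end{enumerate}
It is computable in polynomial time in cases (ii) and (iii), and in case (i) once $\DL_P^?$ is given.
\end{corollary}
\begin{proof}
Faithfulness is Theorem~\ref{thm:main} together with Lemma~\ref{lem:sem}. For fixed $O$ and $\mathcal C$, the set $\HB$ and each choice of $G$ are unions of the corresponding sets for single rules, which gives modularity. There are at most $|\HB|+|G|+|P|$ defaults, and each can be written down in polynomial time from $\K$ and $G$.
\end{proof}

The polynomial special cases noted by Wang et al.\ are included. If no monotonic dl-atom mentions $\ominus$ (their \emph{normal} programs), then $\DL_P^?$ can be read off the syntax. If no nonmonotonic dl-atom occurs positively, then the strong reduct is $P_\emptyset^I$, so $\delta_\emptyset$ captures the strong answer sets and no letters $n_B$ are needed.

The next example shows why we read atoms as letters.

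\begin{example}
Let $O=\{a\approx b\}$ and $P=\{p(a)\lto,\ \ q(b)\lto B\}$, where $B=\DL[S\oplus p;S'](b)$. The only answer set is $\{p(a)\}$. If $p(a)$ and $\neg p(b)$ were first-order literals under true equality, they would refute $O$. They would then entail $\varphi_B$, and $q(b)$ would wrongly be derived.
\end{example}

\subsection{Under the strongly well-supported semantics}

For a dl-atom $B$, let $\psi_B$ be the full disjunctive normal form, over the atoms of the input predicates of $B$, that is true in $F$ iff $F\not\models_O B$. Obtain $\delta^+(\K)$ from $\delta_\emptyset(\K)$ by conjoining $\psi_B$ to the premise of (D3) for every nonmonotonic $B\in\Neg$. The formulas $\psi_B$ may be exponentially long.

\begin{corollary}\label{cor:swas}
The translation $\delta^+$ is faithful and modular under the strongly well-supported answer set semantics. If all negated dl-atoms are monotonic, it equals $\delta_\emptyset$ and so is polynomial.
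\end{corollary}
\begin{proof}
By the choice of $\psi_B$, we have $J\cup\neg\overline I\models\psi_B$ iff $(J,I)\models_O\Not B$. So the proof of Theorem~\ref{thm:main} applies once $T_\emptyset^I$ is changed to require also $(J,I)\models_O\Not B$ for the nonmonotonic $B\in\Neg$. For $J\subseteq I$, the condition $(J,I)\models_O\Not B$ implies $I\not\models_O B$, and the two are equivalent when $B$ is monotonic. Hence the changed operator, which is monotone, agrees with $T^I$ on subsets of $I$. As in Lemma~\ref{lem:sem}, $I$ is its least fixpoint iff $I$ is a strongly well-supported answer set. The other claims are immediate from the definition.
\end{proof}

\section{The Original Translations}\label{sec:original}

The embedding theorem is now proved. Wang et al.\ also state their results for particular translations, called $\pi$, $\sigma$, $\tau$, $\tau'$ and $\tau^*$. We show that these statements follow by the same method.

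\subsection{Eliminating the constraint operator}

\begin{definition}[$\rho_G(\K)$]
Let $\K=(O,P)$ be a dl-program and $G\subseteq\DL_P$. The dl-program $\rho_G(\K)$ is obtained in two steps.
\begin{enumerate}[(i)]
\item For each $B\in G$, replace the positive occurrences of $B$ by $\Not n_B$, and add the rule $n_B\lto\Not B$.
\item In every negated dl-atom of the result, replace each $S\ominus p$ by $S\odot\bar p$, where $\bar p$ is a fresh predicate, and add the rules $\bar p(\vec c)\lto\Not p(\vec c)$ for all $\vec c$.
\end{enumerate}
For $I\subseteq\HB$, let $\rho_G(I)$ consist of $I$, $N_I$ and the new atoms $\bar p(\vec c)$ with $p(\vec c)\notin I$.
\end{definition}

Up to the names of fresh symbols, $\pi(\K)$ is $\rho_G(\K)$ with $G$ the set of nonmonotonic dl-atoms that occur positively. The composition $\pi(\sigma(\K))$ used for weak answer sets is $\rho_{\DL_P}(\K)$.\footnote{Two slips in the printed definitions are repaired here. First, $\sigma$ must leave ordinary positive atoms unchanged. Second, $\pi$ rewrites all negated dl-atoms, but adds the rules for $\bar p$ only for nonmonotonic ones. These rules are needed whenever $\bar p$ is introduced, as the program $q(a)\lto\Not\DL[S\odot p,S\ominus p;\neg S](a)$ shows.}

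\begin{proposition}\label{prop:rho}
Let $G\subseteq\DL_P$ contain every nonmonotonic dl-atom that occurs positively. Then all dl-atoms of $\rho_G(\K)$ are monotonic. The map $I\mapsto\rho_G(I)$ is a bijection from the $G$-answer sets of $\K$ onto the strong answer sets of $\rho_G(\K)$, and from the weak answer sets of $\K$ onto those of $\rho_G(\K)$.
\end{proposition}
\begin{proof}
The remaining positive dl-atoms are monotonic by assumption, and the negated ones are $\ominus$-free.

Let $I^*$ be a strong or weak answer set of $\rho_G(\K)$, and let $I=I^*\cap\HB$. Each new atom heads exactly one rule, and that rule has a purely negative body. So the atom lies in $I^*$ iff $I^*$ satisfies this body. Thus $\bar p(\vec c)\in I^*$ iff $p(\vec c)\notin I$. It follows that a rewritten dl-atom holds in $I^*$ iff its original holds in $I$, and then that $n_B\in I^*$ iff $I\not\models_O B$. Hence $I^*=\rho_G(I)$.

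For any $I\subseteq\HB$, these three equivalences hold for $I^*=\rho_G(I)$. So, relative to $\rho_G(I)$, the strong reduct of $\rho_G(\K)$ is $P_G^I$ together with the facts $\rho_G(I)\setminus I$, and the weak reduct is $P_{\DL_P}^I$ together with the same facts. No body in these reducts depends on the new atoms, so the facts are simply added to the least model. Now apply Lemma~\ref{lem:sem}(i).
\end{proof}

\subsection{Translations with first-order atoms}

From now on, atoms are first-order atoms. The three default theories of Wang et al.\ are as follows.
\begin{itemize}
\item $\tau'(\K)$ has $W=\emptyset$ and only the defaults (D3), with $G=\emptyset$. The symbol $\approx$ is true equality.
\item $\tau(\K)$ has the same defaults, except that $\varphi_B$ is shortened to $U_\lambda\supset Q(\vec t)$. The symbol $\approx$ is an ordinary predicate. The set $W$ consists of $O$ and the axioms making $\approx$ a congruence for the ontology predicates, but not for the program predicates.\footnote{We include the ontology predicates that occur only in dl-atoms. The printed definition omits them, and then misses that $\{p(a)\}$ satisfies $\DL[S\oplus p;S](b)$ under $O=\{a\approx b\}$.}
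\item $\tau^*(\K)$ is $\tau(\K)$ together with the defaults (D1).
\end{itemize}
Only Lemma~\ref{lem:key} has to be reconsidered.

\begin{lemma}\label{lem:fo}
Let $B$ be an atom of $\HB$ or a dl-atom of $P$, and let $J,I\subseteq\HB$.
\begin{enumerate}[(i)]
\item For $\tau$ with $O$ consistent, $W\cup J\cup\neg\overline I$ is consistent iff $J\subseteq I$, and it entails $\varphi_B$ iff $(J,I)\models_O B$.
\item Let $B$ be monotonic. For $\tau$ with $O$ consistent, and for $\tau'$ with any $O$, we have $W\cup J\models\varphi_B$ iff $J\models_O B$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A model of $W$ yields a pair $(F,M)$ with $M\models O$: take its true atoms in $\HB$, and the quotient of its ontology part by $\approx$. The model and the pair agree on $\HB$ and on ontology sentences, and hence on $\varphi_B$.

Every pair with $M\models O$ arises in this way, up to isomorphism. Take as domain the product of the domain of $M$ with $\mathcal C$, and evaluate $\approx$ and the ontology predicates on first coordinates. Let $c\in\mathcal C$ denote $(c^M,c)$, and let any other individual $o$ denote some element with first coordinate $o^M$. The members of $\mathcal C$ now denote distinct elements, so the program predicates can be chosen to make exactly $F$ true. Both claims follow as in Lemma~\ref{lem:key}, with $M$ ranging over the nonempty class of models of $O$.

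(ii) For $\tau$, take $I=\HB$ in (i). For $\tau'$, suppose first that $J\models_O B$. A model of $J$ yields a pair $(F,M)$ with $F\supseteq J$. Then $F\models_O B$, so the model satisfies $\varphi_B$.

Suppose now that $J\not\models_O B$. If $B$ is an atom, the Herbrand structure of $J$ falsifies it. Otherwise take a model $M$ of $O\cup\lambda(J)\cup\{\neg Q(\vec t)\}$, and interpret each program predicate $p$ as $\{\vec d^{\,M}\mid p(\vec d)\in J\}$. This makes $J$ true. If $p(\vec c)$ is false, then $p(\vec c)\notin J$. If it is true, then $\vec c^{\,M}=\vec d^{\,M}$ for some $p(\vec d)\in J$. In either case $M\models\lambda(J)$ gives the conjuncts of $U_\lambda$ that mention $p(\vec c)$. So $U_\lambda$ holds and $\varphi_B$ fails.
\end{proof}

\begin{theorem}\label{thm:original}
Let $\K=(O,P)$ be a dl-program. Let $t$ be $\tau'$, or let $t$ be $\tau$ and $O$ be consistent.
\begin{enumerate}[(i)]
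\item If $\DL_P^?=\emptyset$, the extensions of $t(\K)$ are exactly the sets $\Th(W\cup I)$ with $I$ a strong answer set of $\K$.
\item The extensions of $t(\pi(\K))$, respectively $t(\pi(\sigma(\K)))$, are exactly the sets $\Th(W\cup\rho_G(I))$ with $I$ a strong, respectively weak, answer set of $\K$. Here $G$ is the set that defines the rewriting.
\item If $O$ is consistent, the extensions of $\tau^*(\K)$ are exactly the sets $\Th(W\cup I\cup\neg\overline I)$ with $I$ a weakly well-supported answer set of $\K$.
\end{enumerate}
In each case the extension meets $\HB$ in $I$.
\end{theorem}
\begin{proof}
(i) By~(\ref{eq:gen}), every extension has the form $\Th(W\cup I)$ with $I\subseteq\HB$. Repeat Step~2 of Theorem~\ref{thm:main} with $\Th(W\cup J)$ for $E(J,I)$, with Lemma~\ref{lem:fo}(ii) for Lemma~\ref{lem:key}, and with the immediate consequence operator of $P_\emptyset^I$ for $T_G^I$. This gives $\Gamma(\Th(W\cup I))=\Th(W\cup L)$, where $L$ is the least model of $P_\emptyset^I$. Lemma~\ref{lem:fo}(ii) for atoms gives $\Th(W\cup J)\cap\HB=J$ for all $J\subseteq\HB$. So $\Th(W\cup I)$ is an extension iff $L=I$.

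(ii) Apply (i) to $\rho_G(\K)$, and use Proposition~\ref{prop:rho} and Lemma~\ref{lem:sem}(i).

(iii) By Lemma~\ref{lem:fo}(i), adding $W$ to a consistent set of literals over $\HB$ keeps it consistent and yields no further atoms of $\HB$. So the proof of Theorem~\ref{thm:main} for $G=\emptyset$ applies, with $W$ added to the generators of every theory and with Lemma~\ref{lem:fo}(i) for Lemma~\ref{lem:key}.
\end{proof}

In the numbering of Wang et al.\ (2011), Proposition~\ref{prop:rho} gives their Theorems~3 and~4. Part (i) of Theorem~\ref{thm:original} gives their Theorems~6 and~9, part (ii) their Corollaries~7, 8, 10 and~11, and part (iii) their Theorem~12.

\section{Related Work}\label{sec:related}

\subsection{The earlier proof}

The closest work is that of Wang et al.\ (2011), and we know of no other proof of the embedding theorem. The elimination of nonmonotonic dl-atoms, which builds on a rewriting of Eiter, Lukasiewicz, Ianni, and Schindlauer (2011), was later published separately (Wang, Eiter, You, Yuan, \& Shen, 2013).

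Our translation owes its parts to the 2011 paper. The sentence $\varphi_B$ is the one used in $\tau'$, where it adapts a construction of Motik and Rosati (2010). The defaults (D1) are Reiter's closed world defaults, used in $\tau^*$. The letters $n_B$ express double negation (Lifschitz, Tang, \& Turner, 1999), as in $\pi$ and $\sigma$. Lemma~\ref{lem:key} also has a counterpart there, Lemma~10, which is applied to the analysis of $\tau^*$ after the strong and weak embeddings have been established.

The simplification has three sources.
\begin{itemize}
\item Lemma~\ref{lem:key} holds for all dl-atoms, and we use it for all semantics. The elimination of $\ominus$ (their Lemmas~1, 2 and~17 and Theorems~3 and~4) is then unnecessary.
\item Splitting a structure into a pair $(F,M)$ replaces the normal form and forgetting arguments (their Lemmas~3--5, 7, 9 and~10). It also removes the simulation of equality (Fitting, 1996) and the separate treatment of inconsistent ontologies.
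\item Computing $\Gamma$ from its definition as a least closed set replaces the inductions on stages (their Lemmas~6, 8, 11 and~12).
\end{itemize}

\subsection{Other approaches}

Reading rules as defaults goes back to work on normal and extended logic programs (Marek \& Truszczy\'nski, 1989; Gelfond \& Lifschitz, 1991). Satisfaction over an interval is Shen's (2011) ``up to satisfaction''. It is closely related to conditional satisfaction (Son, Pontelli, \& Tu, 2007) and to ultimate approximations (Denecker, Marek, \& Truszczy\'nski, 2004); see also Anti\'c, Eiter, and Fink (2013). Deriving rule bodies by classical entailment from the atoms obtained so far and the negations of the false atoms is the idea behind the semantics of Shen and Wang (2012). Killen and You (2026) propose a stricter well-supported semantics, which we do not treat.

Dl-programs have also been embedded into autoepistemic logic (de Bruijn, Eiter, \& Tompits, 2008), MKNF (Motik \& Rosati, 2010) and quantified equilibrium logic (Fink \& Pearce, 2010). Wang et al.\ (2011) discuss the restrictions that these embeddings place on $\ominus$.

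\section{Conclusion}

We have proved the embedding of ground dl-programs into default logic with a single translation $\delta_G$, in which the choice of $G$ selects the strong, weak or weakly well-supported semantics. The proof rests on one fact: entailment of $\varphi_B$ from a set of literals is satisfaction of $B$ over an interval.

Wang et al.\ asked for a faithful and modular embedding of arbitrary dl-programs under the strongly well-supported semantics. Corollary~\ref{cor:swas} provides one, but without a polynomial bound. For strong answer sets, our translation needs the set of nonmonotonic dl-atoms as input, just as theirs does. We have not addressed whether these two limitations can be removed.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Anti\'c, C., Eiter, T., \& Fink, M. (2013). HEX semantics via approximation fixpoint theory. In \emph{Proc.\ LPNMR 2013}.
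\item de Bruijn, J., Eiter, T., \& Tompits, H. (2008). Embedding approaches to combining rules and ontologies into autoepistemic logic. In \emph{Proc.\ KR 2008}, 485--495.
\item Denecker, M., Marek, V.~W., \& Truszczy\'nski, M. (2004). Ultimate approximation and its application in nonmonotonic knowledge representation systems. \emph{Information and Computation, 192}(1), 84--121.
\item Eiter, T., Ianni, G., Lukasiewicz, T., Schindlauer, R., \& Tompits, H. (2008). Combining answer set programming with description logics for the Semantic Web. \emph{Artificial Intelligence, 172}(12--13), 1495--1539.
\item Eiter, T., Lukasiewicz, T., Ianni, G., \& Schindlauer, R. (2011). Well-founded semantics for description logic programs in the Semantic Web. \emph{ACM Transactions on Computational Logic, 12}(2), 11:1--11:41.
\item Fink, M., \& Pearce, D. (2010). A logical semantics for description logic programs. In \emph{Proc.\ JELIA 2010}, 156--168.
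\item Fitting, M. (1996). \emph{First-Order Logic and Automated Theorem Proving} (2nd ed.). Springer.
\item Gelfond, M., \& Lifschitz, V. (1991). Classical negation in logic programs and disjunctive databases. \emph{New Generation Computing, 9}, 365--385.
\item Killen, S., \& You, J.-H. (2026). A new well-supported semantics for description logic programs. arXiv:2607.21203.
\item Lifschitz, V., Tang, L.~R., \& Turner, H. (1999). Nested expressions in logic programs. \emph{Annals of Mathematics and Artificial Intelligence, 25}(3--4), 369--389.
\item Marek, V.~W., \& Truszczy\'nski, M. (1989). Stable semantics for logic programs and default theories. In \emph{Proc.\ North American Conference on Logic Programming}.
\item Motik, B., \& Rosati, R. (2010). Reconciling description logics and rules. \emph{Journal of the ACM, 57}(5).
\item Reiter, R. (1980). A logic for default reasoning. \emph{Artificial Intelligence, 13}(1--2), 81--132.
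\item Shen, Y.-D. (2011). Well-supported semantics for description logic programs. In \emph{Proc.\ IJCAI 2011}, 1081--1086.
\item Shen, Y.-D., \& Wang, K. (2012). FLP semantics without circular justifications for general logic programs. In \emph{Proc.\ AAAI 2012}.
\item Son, T.~C., Pontelli, E., \& Tu, P.~H. (2007). Answer sets for logic programs with arbitrary abstract constraint atoms. \emph{Journal of Artificial Intelligence Research, 29}, 353--389.
\item Wang, Y., Eiter, T., You, J.-H., Yuan, L.~Y., \& Shen, Y.-D. (2013). Eliminating nonmonotonic DL-atoms in description logic programs. In \emph{Proc.\ RR 2013}.
\item Wang, Y., You, J.-H., Yuan, L.~Y., Shen, Y.-D., \& Eiter, T. (2011). Embedding description logic programs into default logic. arXiv:1111.1486.
\end{list}

\end{document}
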